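# Describing a Closed Set in ℝⁿ so that the Weakest Constraint Qualification Holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gould–Tolle constraint qualification depends on how a feasible set is described. We determine which closed sets in ℝⁿ can be written as g⁻¹(A), with g a differentiable map into a Banach space and A closed and convex, so that the qualification holds at every feasible point. The criterion is that the normal cones be densely generated by a field of normals with a countable stratification property. In the plane it reduces to an explicit condition on tangent cones. For some planar sets, every description violates the qualification on a residual part of the boundary. In contrast, given a σ-finite Borel measure, every closed set in ℝⁿ has a C¹ description with values in ℝ²ⁿ⁺² that satisfies the qualification almost everywhere.

## 1. Introduction

Let $S$ be a nonempty closed subset of $\mathbb R^n$, and consider the problems

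$$\text{maximize } f(x),\quad\text{subject to } x\in S. \tag{1.1}$$

To obtain a multiplier rule one writes $S=g^{-1}(A_y)$, where $g$ is a differentiable map into a Banach space $Y$ and $A_y$ is convex. Gould and Tolle [5], [6] showed that the derivatives at $x$ of the objectives with a local constrained maximum there fill out the polar $T'(S,x)$ of the cone of tangents. Hence the Kuhn–Tucker condition, in its closed form, holds for all these objectives exactly when

$$T'(S,x)=\overline{B^*(x)}, \tag{1.2}$$

where $B^*(x)$ is the cone of functionals $y^*\circ Dg(x)$ given by multipliers $y^*$. In $\mathbb R^n$ this is Guignard's qualification [7].

The left side of (1.2) belongs to the set, and the right side to its description. Is a failure of (1.2) then always the fault of the description? That is, can $S$ be described so that (1.2) holds at all its points at once? Convexity of $A_y$ is what gives the question content, since otherwise one could take $g(x)=x$ and $A_y=S$.

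Earlier work on changing the description is local. At one point, the objectives constructed in [5], [6] can serve as redundant constraints, and Agunwamba [1] characterized when finitely many redundant constraints restore the qualification. Andreani, da Rosa and Secchin [2] study reductions of a given system near a point. The amenable sets of Rockafellar and Wets [11], whose geometry is examined in [10], have local $C^1$ descriptions satisfying a much stronger qualification, which forces Clarke regularity. We know of no earlier treatment of the simultaneous problem.

Here we solve that problem for all closed subsets of $\mathbb R^n$, with arbitrary $Y$ and merely differentiable $g$, as in [6]. There is an obstruction, even in the plane. It can occupy a residual part of the boundary, but it can always be confined to a null set of a prescribed measure.

The main construction is analogous to the theorem of Aversa, Laczkovich and Preiss [3], which extends a function with a Baire-one derivative from a closed set. In our problem only inequalities are prescribed, and uncountably many functions must be built so as to be differentiable together. We also borrow the gauge description of Baire class one [9] and a category argument for tangent cones going back to Choquet [4].

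## 2. Definitions and terminology

We identify $\mathbb R^n$ with its dual and write $B$ for its closed unit ball. The cone of tangents $T(Q,z)$ consists of the limits of sequences $t_i(z_i-z)$ with $z_i\in Q$, $z_i\to z$ and $t_i\ge0$. Put

$$N(z)=T'(S,z)=\{v: v\cdot h\le 0\text{ for all }h\in T(S,z)\},$$

and call its elements *normals*. A vector $v$ is a normal at $z$ if and only if

$$v\cdot(x-z)\le o(|x-z|)\qquad(x\to z,\ x\in S). \tag{2.1}$$

By compactness, (2.1) is uniform over $v\in N(z)\cap B$.

**DEFINITION 1.** A *description* of $S$ consists of a Banach space $Y$, a closed convex set $A_y\subseteq Y$, and an everywhere Fréchet differentiable map $g:\mathbb R^n\to Y$ with $S=g^{-1}(A_y)$. A *multiplier* at $x\in S$ is a $y^*\in Y^*$ attaining its maximum over $A_y$ at $g(x)$. We set

$$B^*(x)=\{y^*\circ Dg(x): y^*\text{ a multiplier at }x\}.$$

This is a convex subcone of $N(x)$. The description is *qualified at* $x$ if (1.2) holds. The set $S$ is *regularizable* if some description is qualified at every point of $S$.

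**DEFINITION 2.** A *normal field* $\Gamma$ assigns to each $x\in S$ a nonempty compact set $\Gamma(x)\subseteq N(x)\cap B$. It is *stratified* if, for every $\varepsilon>0$, $S$ is a countable union of closed sets $Q$ such that

$$\Gamma(p)\subseteq\bigl(\Gamma(z)\cap h^\perp\bigr)+\varepsilon B\qquad\text{for all }p,z\in Q,\ h\in T(Q,z). \tag{2.2}$$

With $h=0$, this says that $\Gamma$ is nearly constant on $Q$. The remaining content resembles Whitney's condition (a) for stratifications. The following properties are immediate.

(i) Condition (2.2) passes to closed subsets of $Q$, and it holds when $Q$ is a single point.

(ii) Adjoining $0$ to every $\Gamma(x)$ leaves a stratified field stratified.

(iii) If $\Gamma=\{0\}$ off a closed set, only that set needs to be covered, since its complement in $S$ is $F_\sigma$. In particular, the *point field* equal to $N(x_0)\cap B$ at $x_0$ and to $\{0\}$ elsewhere is stratified.

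**DEFINITION 3.** Let $e$ be a unit vector. A closed set $Q\subseteq S$ is *$e$-supported* if, for all $z\in Q$ and $h\in T(Q,z)$, there is $v\in N(z)$ with $v\cdot e>0$ and $v\cdot h=0$.

## 3. Statement of main results

**THEOREM 1.** *Let $S\subseteq\mathbb R^n$ be closed.*

*(a) For every description of $S$ there is a stratified field $\Gamma$ such that $B^*(x)=\mathbb R_+\Gamma(x)$ for all $x\in S$.*

*(b) For any stratified fields $\Gamma_1,\Gamma_2,\dots$ there is a description of $S$ with $\Gamma_i(x)\subseteq B^*(x)$ for all $i$ and all $x\in S$. One may take $Y=\ell^\infty(I)$ for a suitable set $I$, with $A_y$ its nonpositive cone.*

The proof of (a) uses only $g(S)\subseteq A_y$, so an additional set constraint $x\in A_x$, as in [6], does not affect it. Together, (a) and (b) answer our question.

**COROLLARY 1.** *A closed set $S\subseteq\mathbb R^n$ is regularizable if and only if it carries a stratified field $\Gamma$ such that the convex cone generated by $\Gamma(x)$ is dense in $N(x)$ for every $x\in S$. It has a description with $B^*(x)=N(x)$ everywhere if and only if the same holds with "dense in" replaced by "equal to".*

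Part (a) also gives an obstruction that does not mention a field.

**COROLLARY 2.** *For every description and every unit vector $e$, the set of $x\in S$ at which $B^*(x)$ contains some $v$ with $v\cdot e>0$ is a countable union of $e$-supported sets. In particular, $\{x\in S:B^*(x)\neq\{0\}\}$ is $F_\sigma$.*

In the plane this is the only obstruction.

**THEOREM 2.** *Let $S\subseteq\mathbb R^2$ be closed. Let $E$ be a finite set of unit vectors such that every nonzero normal to $S$ has positive inner product with a member of $E$; the four signed coordinate vectors always suffice. Then $S$ is regularizable if and only if, for each $e\in E$, the set*

$$S_e=\{x\in S: v\cdot e>0\text{ for some }v\in N(x)\}$$

*is a countable union of $e$-supported sets.*

For $\varphi:\mathbb R\to\mathbb R$, let $D_+\varphi(t)$ be the lower limit of the right difference quotients at $t$, and $D^-\varphi(t)$ the upper limit of the left ones.

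**COROLLARY 3.** *The epigraph of a Lipschitz function $\varphi:\mathbb R\to\mathbb R$ is regularizable if and only if $\{t:D^-\varphi(t)\le D_+\varphi(t)\}$ is a countable union of closed sets $P$ with the following property. At each $t\in P$, the quotient $(\varphi(s)-\varphi(t))/(s-t)$ tends to $D_+\varphi(t)$ as $s\downarrow t$ in $P$, and to $D^-\varphi(t)$ as $s\uparrow t$ in $P$.*

A single reverse convex constraint can already be beyond repair. Call a boundary point of a convex set *smooth* if it lies on only one supporting hyperplane.

**COROLLARY 4.** *Let $U\subseteq\mathbb R^n$ be nonempty, bounded, open and convex. Then $S=\mathbb R^n\setminus U$ is regularizable if and only if the smooth points of $\partial U$ form an $F_\sigma$ set. If $n=2$ and the nonsmooth points are dense in $\partial U$, then every description of $S$ fails to be qualified on a residual subset of $\partial U$.*

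In the sense of measure there is no obstruction, and finitely many dimensions suffice.

**THEOREM 3.** *Let $S\subseteq\mathbb R^n$ be closed and let $\mu$ be a σ-finite Borel measure on $S$. Then $S$ has a description with $Y=\mathbb R^{2n+2}$ and $g$ of class $C^1$ which is qualified $\mu$-almost everywhere. In particular, the qualification can be enforced on any prescribed countable subset of $S$.*

We do not know whether $Y$ can be taken finite-dimensional in theorem 1(b). The theorems concern finite-dimensional domains; example 7.2 shows that in a nonseparable Hilbert space even one point can be beyond repair.

## 4. Proof of theorem 1

We use the following standard fact [8, §24]: *if a map between separable metric spaces is a pointwise limit of continuous maps, then the preimage of every open set is $F_\sigma$.*

**LEMMA 4.1.** *Part (a) holds.*

*Proof.* Let $\Lambda(x)$ be the weak\* compact set of multipliers at $x$ of norm at most $1$. If $x_i\to x$ in $S$ and $y_i^*\in\Lambda(x_i)$, then every weak\* cluster point of $(y_i^*)$ lies in $\Lambda(x)$. Put

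$$L(x)=\frac{Dg(x)}{1+\|Dg(x)\|},\qquad \Gamma(x)=\{y^*\circ L(x):y^*\in\Lambda(x)\}.$$

Then $\Gamma$ is a normal field and $\mathbb R_+\Gamma(x)=B^*(x)$.

Fix $\varepsilon>0$. Difference quotients in the coordinate directions show that $L$ is a pointwise limit of continuous maps, and so has separable range. Hence $S$ is a countable union of closed sets $P$ on which $L$ has oscillation at most $\varepsilon$.

Let $L_P$ be a value of $L$ on $P$. The sets $\Gamma_P(x)=\{y^*\circ L_P:y^*\in\Lambda(x)\}$ are within Hausdorff distance $\varepsilon$ of $\Gamma(x)$ for $x\in P$. Cover $B$ by finitely many closed cells of diameter at most $\varepsilon$. For each cell, the set of $x\in P$ for which $\Gamma_P(x)$ meets that cell is closed. The atoms of the finite algebra generated by these sets are $F_\sigma$. Thus $P$ is a countable union of closed sets $Q$ on which any two values of $\Gamma$ are within Hausdorff distance $3\varepsilon$.

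Let $p,z\in Q$, $v\in\Gamma(p)$, and $h=\lim t_i(z_i-z)\in T(Q,z)$. Choose $y_i^*\in\Lambda(z_i)$ with $|y_i^*\circ L(z_i)-v|\le3\varepsilon$, and let $y^*$ be a weak\* cluster point. Then $u=y^*\circ L(z)$ belongs to $\Gamma(z)$, and $|u-v|\le4\varepsilon$. Moreover,

$$y_i^*\bigl(t_i(g(z_i)-g(z))\bigr)\ge0,$$

and $t_i(g(z_i)-g(z))\to Dg(z)h$ in norm. Hence $u\cdot h\ge0$. Since $u\in N(z)$, we get $u\cdot h=0$. This is (2.2) with $4\varepsilon$ in place of $\varepsilon$. ∎

For (b), first consider one stratified field $\Gamma$, with $0\in\Gamma(x)$ for all $x$. For each $p\in S$ and $v\in\Gamma(p)$ we need a function that is maximized over $S$ at $p$ and has gradient $v$ there. These functions must be differentiable uniformly at every point. We achieve this by letting the slope depend on the distance from $p$.

Write $\eta_j=2^{-j}$ for accuracies and $r_k=2^{-k}$ for distances. For $j\ge1$, let $(Q_{j,m})_{m\ge1}$ be a cover satisfying (2.2) with $\varepsilon=\eta_j$, and let $m_j(z)$ be the least $m$ with $z\in Q_{j,m}$. Write $z\sim_j z'$ if $m_i(z)=m_i(z')$ for $1\le i\le j$. All points are $\sim_0$-equivalent.

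For $z\in S$ and $j\ge1$, choose $\sigma_j(z)\in(0,\eta_j]$ so that the following hold.

**(G1)** The set $z+\sigma_j(z)B$ meets no $Q_{i,m}$ with $i\le j$ and $m<m_i(z)$.

**(G2)** If $u\in\Gamma(z)$, $x\in S$ and $|x-z|\le\sigma_j(z)$, then $u\cdot(x-z)\le\eta_j|x-z|$.

**(G3)** If $0\le i\le j$, $q\sim_i z$, $|q-z|\le\sigma_j(z)$ and $w\in\Gamma(q)$, then some $u\in\Gamma(z)$ satisfies $|u-w|\le\eta_i$ and $u\cdot(z-q)\le\eta_j|z-q|$.

The first two are possible by closedness and (2.1). In (G3), take $u=0$ if $i=0$, and $u=w$ if $q=z$. If (G3) failed for some $i\ge1$ along a sequence $q\to z$, a subsequence of the directions $(q-z)/|q-z|$ would converge to some $h\in T(Q_{i,m_i(z)},z)$. Then (2.2) would supply a suitable $u\in\Gamma(z)\cap h^\perp$ for all late terms, a contradiction.

Finally, let $\rho_j(z)$ be a power of $2$ with $\rho_j(z)\le\sigma_j(z)^2/8$. Then

$$\rho_j(z)\le\eta_j,\qquad 2\rho_j(z)/\eta_j\le\sigma_j(z). \tag{4.1}$$

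**LEMMA 4.2.** *Given $p\in S$ and $v\in\Gamma(p)$, there is a sequence $(v_k)_{k\ge0}$ in $B$, converging to $v$, with the following property. Whenever $z\in S$, $j\ge1$ and $|p-z|\le\rho_j(z)$, there is $w\in B$ such that*

$$|v_k-w|\le2\eta_j\qquad\text{if }\ \eta_j|p-z|\le r_k\le\rho_j(z), \tag{4.2}$$

$$w\cdot(x-p)\le10j\eta_j\bigl(|x-p|+|p-z|\bigr)\qquad\text{if }\ x\in S,\ |x-p|\le\rho_j(z). \tag{4.3}$$

*Proof.* When $|p-z|\le\rho_j(z)$, call the interval of indices $k$ in (4.2) the *window* of centre $z$ and level $j$. It contains the index with $r_k=\rho_j(z)$.

*Step 1: neighbouring windows.* Suppose that windows with centres $z,z'$ and levels $j,j'$ contain indices differing by at most $1$. We claim that $z\sim_{\min(j,j')}z'$.

By symmetry assume $d=|p-z|\ge|p-z'|$. Then $|z-z'|\le2d\le\sigma_j(z)$. If the claim fails, (G1) therefore forces $\sigma_{j'}(z')<|z-z'|\le2d$. Consequently

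$$\eta_jd\le2\rho_{j'}(z')\le\sigma_{j'}(z')^2/4<d^2.$$

This contradicts $d\le\rho_j(z)\le\eta_j$.

*Step 2: runs.* Let $J(k)$ be the greatest level of a window containing $k$, or $0$ if there is none. By (4.1), $J(k)\le k$. A *$j$-run* is a maximal interval of nonnegative integers on which $J\ge j$; we regard it as labelled by $j$.

For each $j$ there is exactly one unbounded $j$-run, because windows centred at $p$ contain all large integers. For $j\ge1$, each window of level at least $j$ lies in one $j$-run. By step 1, all such windows in the same $j$-run have $\sim_j$-equivalent centres.

Attach to each run $R$ a point $z_R$ and a number $s_R$. If $R$ is unbounded, put $z_R=p$ and $s_R=0$. Otherwise let $k$ be its last index, put $s_R=r_k$ and $l_R=J(k)$, and let $z_R$ be the centre of a window of level $l_R$ containing $k$. Make this choice depend only on $k$. For bounded $R$ we then have

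$$\eta_{l_R}|p-z_R|\le s_R\le\rho_{l_R}(z_R). \tag{4.4}$$

*Step 3: slopes.* By induction on $j$, we choose $u_R\in\Gamma(z_R)$ for each $j$-run $R$ so that

$$u_R\cdot(z_R-p)\le3js_R,\qquad |u_R-u_{R'}|\le\eta_{j-1}, \tag{4.5}$$

where $R'$ is the $(j-1)$-run containing $R$. For every unbounded run, including the $0$-run, take $u_R=v$. If $R$ and $R'$ have the same last index, take $u_R=u_{R'}$.

In the remaining case $R$ is bounded and $s_{R'}<s_R$. Write $q=z_{R'}$, $z=z_R$ and $l=l_R$, so that $l\ge j$ and $q\sim_{j-1}z$. We claim that

$$\eta_{j-1}|p-q|\le s_R. \tag{4.6}$$

This is trivial if $R'$ is unbounded, and follows from (4.4) if $l_{R'}=j-1$. If $l_{R'}\ge j$, the chosen window of $q$ lies in a $j$-run coming after $R$. Then $|p-q|\le\rho_{l_{R'}}(q)\le s_R$, which proves the claim.

By (4.4), (4.6) and (4.1),

$$|z-q|\le2s_R/\eta_l\le\sigma_l(z).$$

So (G3) gives $u_R\in\Gamma(z)$ with $|u_R-u_{R'}|\le\eta_{j-1}$ and $u_R\cdot(z-q)\le2s_R$. Therefore

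$$\begin{aligned}u_R\cdot(z-p)&=u_R\cdot(z-q)+u_{R'}\cdot(q-p)+(u_R-u_{R'})\cdot(q-p)\\&\le2s_R+3(j-1)s_{R'}+s_R\le3js_R.\end{aligned}$$

This completes the induction.

*Step 4: verification.* Let $v_k$ be the vector attached to the $J(k)$-run containing $k$. Summing the second inequality of (4.5) shows that $|v_k-u_R|\le2\eta_j$ whenever $k$ lies in a $j$-run $R$. Applied to the unbounded runs, this gives $v_k\to v$.

Given $z$ and $j$ as in the statement, let $R$ be the $j$-run containing their window, and put $w=u_R$ and $q=z_R$. Then (4.2) holds, $q\sim_jz$, and $s_R\le2\eta_j|p-z|$. By (4.5),

$$w\cdot(q-p)\le6j\eta_j|p-z|. \tag{4.7}$$

Let $x$ be as in (4.3). If $|x-p|<|p-q|$, then $R$ is bounded, and (G2) at $q$ together with (4.4) gives

$$w\cdot(x-q)\le2\eta_{l_R}|p-q|\le2s_R\le4\eta_j|p-z|.$$

If $|p-q|\le|x-p|$, both $q$ and $x$ lie within $\sigma_j(z)$ of $z$. Apply (G3) with $i=j$ to obtain $u\in\Gamma(z)$, and then apply (G2) to $u$. This yields

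$$w\cdot(x-q)\le\eta_j\bigl(|x-q|+|x-z|+|z-q|\bigr)\le4\eta_j\bigl(|x-p|+|p-z|\bigr).$$

In either case, adding (4.7) proves (4.3). ∎

Take a smooth partition of unity $\beta_k(y)=\beta(2^ky)$, $k\in\mathbb Z$, on $\mathbb R^n\setminus\{0\}$, with $\beta\ge0$ supported in $\{1/4\le|y|\le1\}$. For the sequence of lemma 4.2, put

$$a_k=\max\{v_k\cdot(x-p):x\in S,\ |x-p|\le r_k\}\in[0,r_k],$$

$$f_{p,v}(x)=\sum_{k\ge0}\beta_k(x-p)\bigl(v_k\cdot(x-p)-a_k\bigr).$$

Each term is nonpositive on $S$, and $f_{p,v}(p)=0$. Below, $C$ denotes constants depending only on $n$ and $\beta$. The function $f_{p,v}$ vanishes outside $p+B$, is $C$-Lipschitz, and satisfies

$$|D^2f_{p,v}(x)|\le C/|x-p|\qquad(x\neq p). \tag{4.8}$$

**LEMMA 4.3.** *At every $z\in\mathbb R^n$ the functions $f_{p,v}$ are differentiable, with remainder $o(|x-z|)$ uniformly in $(p,v)$. Moreover $Df_{p,v}(p)=v$.*

*Proof.* For the first assertion it suffices to find, for each $\varepsilon>0$, a neighbourhood of $z$ independent of $(p,v)$ on which each $f=f_{p,v}$ satisfies

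$$|f(x)-f(z)-w\cdot(x-z)|\le\varepsilon|x-z| \tag{4.9}$$

with some vector $w$. Indeed, for fixed $f$ these vectors converge as $\varepsilon\to0$. Their limit is $Df(z)$, and $|Df(z)-w|\le\varepsilon$.

If $z\notin S$, (4.8) gives (4.9). Let $z\in S$, fix $j$, and write $\rho=\rho_j(z)$ and $d=|p-z|$. The functions with $d>\rho/8$ are again handled by (4.8).

For $d\le\rho/8$, take $w$ from lemma 4.2 and put $F(x)=f(x)-w\cdot(x-p)$. If $x\ne p$ and $\eta_jd\le|x-p|\le\rho/4$, every index $k$ contributing at $x$ lies in the window of (4.2). For these indices $a_k\le12j\eta_j(r_k+d)$, and

$$F(x)=\sum_k\beta_k(x-p)\bigl((v_k-w)\cdot(x-p)-a_k\bigr).$$

Hence

$$|F(x)|\le Cj\eta_j(|x-p|+d),\qquad |DF(x)|\le Cj\eta_j\Bigl(1+\frac d{|x-p|}\Bigr). \tag{4.10}$$

The first estimate also holds for $|x-p|\le\eta_jd$, because $|F(x)|\le C|x-p|$.

Now let $|x-z|\le\rho/8$. If $|x-z|\le d/2$, integrate the second estimate of (4.10) along the segment from $z$ to $x$. If $|x-z|>d/2$, apply the first estimate at $x$ and at $z$. Either way,

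$$|F(x)-F(z)|\le Cj\eta_j|x-z|.$$

Since $j\eta_j\to0$, (4.9) follows. When $z=p$, (4.2) and $v_k\to v$ give $|w-v|\le2\eta_j$, so $Df(p)=v$. ∎

To finish (b), construct these functions for each $\Gamma_i$ and multiply the $i$-th family by $2^{-i}$. The combined family is still uniformly differentiable at each point, since the Lipschitz constants in the $i$-th family are at most $C2^{-i}$. Adjoin one smooth nonnegative function vanishing exactly on $S$.

The resulting functions are the coordinates of a Fréchet differentiable map $g:\mathbb R^n\to\ell^\infty(I)$ with $S=\{x:g(x)\le0\}$. Evaluation at the coordinate $(i,p,v)$ is a multiplier at $p$, and it yields $2^{-i}v\in B^*(p)$. This proves theorem 1. ∎

## 5. Proof of theorem 2

We first prove corollary 2. Take $\Gamma$ from theorem 1(a). For each $m\ge1$, take the cover for $\varepsilon=1/m$, and retain those $Q$ containing a point $p$ at which some $v\in\Gamma(p)$ has $v\cdot e>1/m$. By (2.2), the retained sets are $e$-supported and lie in the set in question. They also cover it.

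For a description qualified everywhere, that set is $S_e$. This gives the necessity in theorem 2.

For sufficiency, call $x\in S$ a *corner* if $N(x)$ has interior. At a corner, some linear function with rational coefficients has a strict local maximum on $S$. So there are only countably many corners. At every other point, $N(x)$ is $\{0\}$, a ray or a line.

Let $Q$ be $e$-supported. No nonzero $h\in T(Q,z)$ is parallel to $e$. Let $\nu(h)$ be the unique unit vector orthogonal to $h$ with $\nu(h)\cdot e>0$. It depends continuously on $h$ and belongs to $N(z)$. Define

$$\Gamma_Q(z)=\{\nu(h):h\in T(Q,z),\ |h|=1\}$$

at the nonisolated points of $Q$, and $\Gamma_Q(z)=\{0\}$ at all other points of $S$. If $z$ is not a corner, $\Gamma_Q(z)$ is a single vector.

**LEMMA 5.1.** *The field $\Gamma_Q$ is stratified.*

*Proof.* Fix $\varepsilon>0$. We first show that every nonempty closed $Z\subseteq Q$ has a point with a closed relative neighbourhood satisfying (2.2). An isolated point of $Z$ will do, so assume that $Z$ is perfect.

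For $V$ in a countable base of the unit circle, let $G_V$ consist of those $z\in Z$ that have points $x\in Q\setminus\{z\}$ arbitrarily near them with $(x-z)/|x-z|\in V$. This set is $G_\delta$, so $\overline{G_V}\setminus G_V$ is meagre in $Z$. By Baire's theorem, choose $z_0\in Z$ outside all these meagre sets and not a corner.

Suppose that $z_i\to z_0$ in $Z$ and that unit vectors $h_i\in T(Q,z_i)$ converge to $h$. For every $V$ containing $h$ we have $z_0\in\overline{G_V}$, hence $z_0\in G_V$. Thus $h\in T(Q,z_0)$.

It follows that, on a closed neighbourhood $Z'$ of $z_0$ in $Z$, all values of $\Gamma_Q$ lie within $\varepsilon/2$ of the single vector $\Gamma_Q(z_0)$. Also $\Gamma_Q(z)\cap h^\perp$ is nonempty for $z\in Z'$ and $h\in T(Z',z)\subseteq T(Q,z)$. So $Z'$ satisfies (2.2).

Now let $O$ be the union of all relatively open subsets of $Q$ that are countable unions of closed sets satisfying (2.2). By the Lindelöf property, $O$ is itself such a union. If $Z=Q\setminus O$ were nonempty, the preceding argument would enlarge $O$. Hence $O=Q$. ∎

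Under the hypothesis of theorem 2, take the fields $\Gamma_Q$ for the countably many sets $Q$ covering the sets $S_e$. Add the point fields at the corners and at the isolated points of these sets $Q$. This is a countable family of stratified fields, and together they generate $N(x)$ at every $x\in S$. Theorem 1(b) completes the proof. ∎

## 6. Proof of theorem 3

We use the following classical results.

- *If $K\subseteq\mathbb R^n$ is compact, $v:K\to\mathbb R^n$ is continuous, and $v(q)\cdot(q'-q)=o(|q'-q|)$ uniformly on $K$, then some $C^1$ function vanishes on $K$ and has gradient $v$ there* [13].
- *A $C^1$ function on an open set can be approximated, with its gradient, by a smooth function within any positive continuous error* [13].
- *There is a function $\delta$, smooth off $K$ and with bounded gradient, such that $d(\cdot,K)\le\delta\le Cd(\cdot,K)$* [12, Ch. VI].
- *A Borel relation between Polish spaces has a universally measurable selection on its projection* [8, 18.1 and 21.10].

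**LEMMA 6.1.** *There are disjoint compact sets $K_m\subseteq S$ covering $\mu$-almost all of $S$, and $C^1$ maps $\Psi_m:\mathbb R^n\to\mathbb R^{n+1}$, with the following property. For each $p\in K_m$, the gradients at $p$ of those functions $\lambda\cdot\Psi_m$ that have a local maximum on $S$ at $p$ are dense in $N(p)$.*

*Proof.* We may replace $\mu$ by an equivalent finite measure. By (2.1), the graph of $N$ is Borel. Select a maximal independent tuple of normals, treating each dimension separately, and pad it with zeros. This gives measurable vectors $v_1(q),\dots,v_n(q)\in N(q)\cap B$ spanning the linear hull of $N(q)$. The function

$$\omega(q,r)=\sup\Bigl(\{0\}\cup\Bigl\{\frac{v\cdot(x-q)}{|x-q|}:v\in N(q)\cap B,\ x\in S,\ 0<|x-q|\le r\Bigr\}\Bigr)$$

is measurable in $q$, because its strict superlevel sets are analytic. It tends to $0$ with $r$.

The theorems of Lusin and Egorov give disjoint compact sets $K$, covering almost all of $S$, on each of which:

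- the $v_i$ are continuous;
- $\omega(q,r)\to0$ uniformly;
- for each $\lambda\in\mathbb Q^n$, the set $K^\lambda=\{q\in K:\sum\lambda_iv_i(q)\in N(q)\}$ is relatively open.

Fix $K$. Uniformly for $q,q'\in K$, both $v_i(q)\cdot(q'-q)$ and $v_i(q')\cdot(q-q')$ are at most $o(|q'-q|)$. By continuity of $v_i$, it follows that $v_i(q)\cdot(q'-q)=o(|q'-q|)$. So there is a $C^1$ function $\psi_i$ vanishing on $K$ with gradient $v_i$ there.

Suppose $x\in S$ is near $K$, at distance $d$, and has a nearest point in $K^\lambda$. Expanding at that point gives

$$\sum\lambda_i\psi_i(x)\le\|\lambda\|_1\,d\,\tau(d),$$

where $\tau$ is continuous, nondecreasing, independent of $\lambda$, and $\tau(0)=0$. The function $\psi_0(x)=\int_0^{2\delta(x)}\tau(t)\,dt$ is $C^1$, vanishes with its gradient on $K$, and is at least $d\,\tau(d)$.

Since $K^\lambda$ is relatively open, the function $\sum_{i\ge1}\lambda_i\psi_i-\|\lambda\|_1\psi_0$ has a local maximum on $S$ at each $p\in K^\lambda$. Its gradient there is $\sum\lambda_iv_i(p)$. The convex cone of real $\lambda$ with $\sum\lambda_iv_i(p)\in N(p)$ contains the positive orthant and is mapped onto $N(p)$. Its rational points are therefore dense in it, and their images are dense in $N(p)$. Take $\Psi=(\psi_0,\dots,\psi_n)$. ∎

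We now combine the maps $\Psi_m$. Approximating off $K_m$, replace $\Psi_m$ by a $C^1$ map $\widetilde\Psi_m$ that is smooth outside $K_m$ and satisfies

$$|\widetilde\Psi_m-\Psi_m|\le d(\cdot,K_m)^2.$$

Choose smooth compactly supported functions $\alpha_m$ that equal a positive constant $c_m$ near $K_m$ and vanish near $K_1\cup\dots\cup K_{m-1}$. Make them so small that

$$\|\alpha_m\widetilde\Psi_m\|_{C^1}\le2^{-m},\qquad |\alpha_m\widetilde\Psi_m|\le2^{-m}d(\cdot,K_i)^2\quad(i<m).$$

Then $\Psi=\sum\alpha_m\widetilde\Psi_m$ is bounded and $C^1$. At $p\in K_m$ the earlier terms are smooth and the later ones sum to $O(|x-p|^2)$. Thus

$$\Psi(x)=c_m\Psi_m(x)+(\text{an affine map})+O(|x-p|^2). \tag{6.1}$$

We finish with the usual paraboloid lifting. Put

$$g(x)=(x,|x|^2,\Psi(x))\in\mathbb R^{2n+2},$$

and let $A_y$ be the closed convex hull of $g(S)$. For any $x_0$, the function $|x-x_0|^2$ is affine in $g(x)$. If $x_0\notin S$, it separates $g(x_0)$ strictly from $A_y$. Hence $S=g^{-1}(A_y)$.

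Let $\lambda\cdot\Psi_m$ have a local maximum on $S$ at $p\in K_m$. By (6.1), some affine function of $g(x)$ equals $\lambda\cdot\Psi_m(x)+O(|x-p|^2)$. Subtracting a large multiple of $|x-p|^2$ makes $p$ a global maximizer on $S$, because $\Psi$ is bounded. The linear part of the resulting affine function of $g$ is a multiplier at $p$. So the gradient of $\lambda\cdot\Psi_m$ at $p$ belongs to $B^*(p)$, and lemma 6.1 shows that the description is qualified on every $K_m$. ∎

## 7. Supplementary results

*Proof of corollary 3.* The nonzero normals to the epigraph at $(t,\varphi(t))$ are the positive multiples of $(m,-1)$ with $D^-\varphi(t)\le m\le D_+\varphi(t)$. We may therefore take $E=\{(0,-1)\}$ in theorem 2. When normals exist, a tangent $(1,s)$ to the graph has $s\ge D_+\varphi(t)$, so it is orthogonal to one of them exactly when $s=D_+\varphi(t)$. Tangents pointing to the left are treated in the same way. Thus the $(0,-1)$-supported sets are precisely the graphs over the sets $P$ of the statement. ∎

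*Proof of corollary 4.* A nonzero normal to $S$ at $x\in\partial U$ forces $T(\overline U,x)$ to contain a half-space. So $N(x)=\{0\}$ at nonsmooth points. At smooth points, $N(x)$ is the ray spanned by the unit normal $\nu(x)$ pointing into $U$. Necessity now follows from corollary 2.

Conversely, on a closed set $Q$ of smooth points, $\nu$ is continuous and $T(Q,z)\subseteq\nu(z)^\perp$. The field equal to $\{\nu\}$ on $Q$ and to $\{0\}$ elsewhere is therefore stratified. Theorem 1(b) gives sufficiency.

If the nonsmooth points are dense in $\partial U$, every $F_\sigma$ set of smooth points is meagre in $\partial U$. For $n=2$ the nonsmooth points are also countable. By corollary 2, every description then has $B^*(x)=\{0\}\ne N(x)$ on a residual subset of $\partial U$. ∎

The obstruction in corollary 4 comes from points without normals. The next example has a nonzero normal at every boundary point, and fails because of the orthogonality requirement.

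**EXAMPLE 7.1.** Let $\psi(t)=|t|(2+\sin\log|t|)$, with $\psi(0)=0$. For an enumeration $(q_j)$ of the rationals, put

$$\varphi(t)=\sum_j2^{-j}\bigl(\psi(t-q_j)-\psi(-q_j)\bigr).$$

The Lipschitz constants of the terms are summable, so $\varphi$ is Lipschitz and is differentiable at every irrational point. At $q_j$ we have $D^-\varphi<D_+\varphi$, but the right difference quotients do not converge. Every set $P$ as in corollary 3 is therefore nowhere dense. By corollary 2, every description of the epigraph has $B^*(x)=\{0\}\neq N(x)$ on a residual subset of the graph.

Finally, we return to the reflexive domains of [6]. There the left side of (1.2) is the polar of the weak cone of tangents $T_w(S,x)$, defined by requiring only weak convergence of $t_i(z_i-x)$. Descriptions are defined as before.

**EXAMPLE 7.2.** Let $\gamma$ range over all sequences in $(0,1]$ tending to $0$. Let $X$ be the Hilbert space with orthonormal basis $\{e_\gamma\}\cup\{e_{\gamma,k}:k\ge1\}$, and put

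$$S=\{0\}\cup\{2^{-k}(\pm e_{\gamma,k}\pm\gamma_ke_\gamma)\},$$

with all choices of $\gamma$, $k$ and signs. This set is closed. Testing against the basis shows that $T_w(S,0)=\{0\}$, so its polar is $X^*$.

For any description, differentiability at $0$ provides a nondecreasing function $\omega$, tending to $0$ at $0$, such that

$$(y^*\circ Dg(0))(x)\le\|y^*\|\,\omega(\|x\|)\,\|x\|$$

for all multipliers $y^*$ at $0$ and all small $x\in S$. Averaging over the sign of $e_{\gamma,k}$ gives, for large $k$,

$$\gamma_k\,|(y^*\circ Dg(0))(e_\gamma)|\le2\|y^*\|\,\omega(2^{1-k}).$$

Choose $\gamma$ with $\omega(2^{1-k})/\gamma_k\to0$. Then all of $B^*(0)$ annihilates $e_\gamma$. Hence no description of $S$ is qualified at $0$.
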